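\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title[Separable effects with unmeasured common causes]{Complete identification and optimal estimation of separable effects in sequentially randomized trials with unmeasured common causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A separable effect is the effect of a modified treatment that usually does not exist yet. Its g-formula relies on the dismissible component conditions, which a single unmeasured frailty can violate. We determine when a modified treatment can be evaluated without these conditions, using any sequentially randomized trial of treatments that do exist. For treatments that can be switched and that act gradually, we give a necessary and sufficient linear criterion for identification as the intervals shorten. The g-formula of Stensrud et al.\ (2020) is a special case. If the original treatment is supplemented by one component, or by a co-medication that overrides one pathway, then their $Z_k$ partition condition alone identifies the separable effects. The common causes may be unmeasured, time-varying and affected by treatment, and only the outcome has to be recorded. When confounding is unrestricted, we also find the minimax error over all adaptive designs. With short intervals it either stays bounded away from zero or equals $n^{-1/2+(\theta+o(1))/\log\log n}$, with an explicit constant $\theta$. A weighted average of arm-specific risks attains this rate. Finally, we describe a two-arm trial that tests $Z_k$ partition without covariate data.
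\end{abstract}

\maketitle

\section{Introduction}

A treatment that prevents death gives other adverse events more time to occur. An excess of kidney injury under intensive blood pressure therapy therefore need not mean that the therapy harms the kidneys. Separable effects \cite{stensrud2022}, which build on the interventionist approach to mediation \cite{rr,didelez,rrs}, turn this ambiguity into a question about a new treatment. The therapy is split into components $A_Y$ and $A_D$, and one asks for the risk under a modified therapy from which the renal component $A_Y$ has been removed. The aim is to predict this risk before the modified therapy has been made.

Stensrud et al.\ \cite{source} studied this problem with time-varying common causes $Z_k$. They distinguished a mechanistic assumption, \emph{$Z_k$ partition}, under which no variable is directly affected by both components, from the \emph{dismissible component conditions}, which also restrict unmeasured variables. The latter give a g-formula. They showed that $Z_k$ partition is necessary for these conditions but not sufficient. The gap matters because kidney injury and death, like most pairs of competing events, share causes that no study records.

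Existing ways around this difficulty add assumptions about the unmeasured variables. For conditional separable effects, one can use proxies \cite{park} or assume that treatment and frailty act through independent mechanisms \cite{piccininni}. Experimental designs for mediation assume no individual-level interaction, or a crossover in which an individual is returned to the initial state \cite{rg,imai}. Without such restrictions, the complete graphical criteria give a negative answer \cite{shpitser,lee}.

In this paper we leave the unmeasured variables unrestricted and use a different resource: the existing treatments can be randomized again in each interval. If treatment acts gradually, $Z_k$ partition makes the components nearly additive within one interval, even though they may interact strongly over the whole follow-up. We show that the risk under the modified treatment is then an extrapolation of the risk as a function of the randomization probabilities, and that this extrapolation is stable. Theorem \ref{thm:id} says exactly which collections of existing treatments suffice. Theorems \ref{thm:est} and \ref{thm:minimax} give an estimator that needs no covariates and show that no design can improve on its rate.

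Several ingredients have earlier sources. Our linear criterion is estimability in an additive factorial model. A criterion of this kind was applied to log densities in fully observed factor models by Bravo-Hermsdorff et al.\ \cite{bravo}; that argument does not survive marginalization over unmeasured variables. The averaging of dynamics by rapid switching goes back at least to Trotter \cite{trotter}. Signed mixtures of feasible operations are used in quantum error mitigation \cite{temme}, and polynomial extrapolation in a treatment probability is used under network interference \cite{cortez}. We use the factorization of Tian and Pearl \cite{tian}, the extrapolation design of Hoel and Levine \cite{hoel}, and Chebyshev constructions of the type found in \cite{wu}. The contribution here is the identification criterion for dynamics with unmeasured variables, its converse, and the matching rates.

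Sections \ref{sec:data} and \ref{sec:treat} introduce the data and the estimand, and Section \ref{sec:cond} states the conditions. Section \ref{sec:id} treats identification and Section \ref{sec:est} treats estimation. Section \ref{sec:test} gives the test of $Z_k$ partition. A numerical example is given in Section \ref{sec:ex}, and limitations are discussed in Section \ref{sec:disc}. All proofs are in the appendices.

\section{Observed data structure}\label{sec:data}

We follow $n$ independent individuals from one population over a fixed period, divided into $K$ intervals. Let $Z_0$ denote the baseline variables. At the start of interval $k=1,\dots,K$ an individual is assigned a treatment $A_k$. The variables $Z_{k,1},\dots,Z_{k,m}$ are then realized in that order. We call the index $j\in\{1,\dots,m\}$ a \emph{mechanism} and the pair $(k,j)$ a \emph{step}. Overbars denote histories. There is no loss to follow-up.

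Each variable, including $Z_0$, is a pair $Z=(L,U)$. The part $L$ is measured and discrete. The part $U$ is unmeasured and takes values in any standard Borel space. Either part may be absent. Together these variables include all common causes. The outcome is $Y=f(\bar L)\in[0,1]$ for a known function $f$.

In the competing event setting of \cite{source}, $m=4$ and the variables in interval $k$ are
\begin{equation}\label{eq:order}
(D_k,\;Y_k,\;Z_{A_D,k},\;Z_{A_Y,k}).
\end{equation}
Here $D_k$ and $Y_k$ indicate death and kidney injury, the last two vectors hold their time-varying causes, and $Y=Y_K$.

\section{Existing treatments and separable effects}\label{sec:treat}

Each mechanism $j$ has a finite set of \emph{levels} $\cA_j$. We describe a treatment by the vector $a=(a(1),\dots,a(m))\in\cA=\prod_j\cA_j$. Two treatments with the same level $a(j)$ have the same direct action on mechanism $j$. The levels thus record the arrows out of the treatment components in an extended causal graph \cite{rr}.

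Under $Z_k$ partition, the treatment with components $(a_Y,a_D)$ has levels $(a_D,a_Y,a_D,a_Y)$ in \eqref{eq:order}. We call this the \emph{two-component setting}, and we allow a component to have more than two values. If both components directly affect some variable, the level of its mechanism is the pair $(a_Y,a_D)$.

Let $\cE\subset\cA$ be the nonempty set of \emph{existing} treatments. A \emph{trial} is any rule that assigns treatments in $\cE$, using randomization and the data measured so far on all individuals. Let $a^*\in\cA$ be the modified treatment. Our estimand is
\[
\nu=E(Y^{a^*}),
\]
the mean outcome if $a^*$ were given in every interval. Separable effects are contrasts between such means.

In the blood pressure example, standard therapy is $(a_Y,a_D)=(0,0)$, intensive therapy is $(1,1)$, and $a^*=(0,1)$. We will consider two ways of enlarging $\cE$.
\begin{enumerate}
\item[(i)] The unwanted component can be given alone, although it cannot be removed from the therapy. This adds $(1,0)$.
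\item[(ii)] A co-medication overrides the renal pathway, for example by saturating a receptor, and has no other direct action. It sets the first component to a new value $\circ$, whichever therapy is given. This adds $(\circ,0)$ and $(\circ,1)$. Neither component has to be isolated.
\end{enumerate}

\section{Conditions on the action of treatment}\label{sec:cond}

For $\bar a\in\cA^K$, let $P^{\bar a}$ be the law of the complete history under that treatment sequence. The law of $Z_0$ does not depend on $\bar a$. The following conditions involve no cross-world counterfactuals.

\medskip\noindent
1. \emph{Local action.} Under $P^{\bar a}$, the law of $Z_{k,j}$ given the complete history $h$ before step $(k,j)$ is a kernel
\begin{equation}\label{eq:local}
q_{k,j}\{\,\cdot\mid h,\;a_{k-1}(j),\;a_k(j)\},
\end{equation}
where the middle argument is absent for $k=1$. Thus the direct action of a treatment washes out within one interval. Its effects through the measured and unmeasured variables in $h$ may last indefinitely. We say that there is \emph{no carry-over} if the kernels do not depend on $a_{k-1}(j)$.

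\medskip\noindent
2. \emph{Gradual action of order $s\in\{1,2\}$.} For a constant $\Lambda>0$, any two kernels $q,q'$ in \eqref{eq:local} with the same $k$, $j$ and $h$ satisfy
\begin{equation}\label{eq:gradual}
\int\big|q^{1/s}-(q')^{1/s}\big|^s\le\Lambda/K,
\end{equation}
with densities taken with respect to any dominating measure.

Order 1 holds if treatment acts on the hazards of events and these hazards are bounded. This covers multistate models with unmeasured states and bounded frailties. Order 2 is weaker, because $(\sqrt x-\sqrt y)^2\le|x-y|$. It also covers a discretized diffusion with nondegenerate noise whose bounded drift depends on treatment. Variables that treatment does not affect directly are unrestricted.

\medskip\noindent
3. \emph{Groups of mechanisms.} The mechanisms are partitioned into groups $B$. The unmeasured baseline variables consist of one vector per group, and these vectors are independent given $L_0$. A kernel in group $B$ may depend on all earlier measured variables and on all earlier unmeasured variables of group $B$.

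With a single group this condition is empty, and confounding is unrestricted. If the $A_Y$ mechanisms and the $A_D$ mechanisms form two separate groups, the dismissible component conditions of \cite{source} hold.

\medskip\noindent
4. \emph{Positivity.} If there is more than one group, the set of measured histories with positive probability is the same for all $\bar a\in\cE^K$. With a single group we require no positivity.

\medskip
A \emph{system} is a choice of state spaces, baseline law, kernels and outcome function that satisfies these conditions. We write $C$ and $c$ for positive constants that may change between occurrences. They depend only on $\Lambda$, $\cA$, $\cE$, $a^*$ and the groups, and never on $n$, $K$ or the system.

\section{Identification of separable effects}\label{sec:id}

We say that real weights $p(a)$, $a\in\cE$, \emph{balance} $a^*$ on a group $B$ if
\begin{equation}\label{eq:balance}
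\sum_{a\in\cE:\,a(j)=x}p(a)=I\{x=a^*(j)\}\qquad\text{for all } j\in B,\ x\in\cA_j.
\end{equation}
Such weights sum to one and may be negative. Let $\kappa_B$ be the minimum of $\sum_a|p(a)|$ over balancing weights, with $\kappa_B=\infty$ if there are none. Let $p_B$ be a minimizer. Both are found by linear programming, without data. With a single group we write $\kappa$ and $p$.

\subsection{A signed g-formula}
Consider a trial in which each $A_k$ is drawn independently and uniformly from $\cE$. Let $H_{k,j}$ be the measured history before step $(k,j)$, and define
\begin{equation}\label{eq:psi}
\begin{split}
\Psi=\sum_{\bar l}f(\bar l)\Pr(L_0=l_0)\prod_B\Big[&\sum_{\bar a\in\cE^K}\prod_{k=1}^K\Big\{p_B(a_k)\\
&\times\prod_{j\in B}\Pr(L_{k,j}=l_{k,j}\mid H_{k,j}=h_{k,j},\bar A_k=\bar a_k)\Big\}\Big].
\end{split}
\end{equation}
The outer sum is over the histories that can occur. With a single group the covariates sum out, and $\Psi=\sum_{\bar a}E(Y\mid\bar A_K=\bar a)\prod_kp(a_k)$.

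\begin{theorem}\label{thm:id}
Fix $s\in\{1,2\}$ and $\Lambda>0$.
\begin{enumerate}
\item[(a)] If $\kappa_B<\infty$ for every group, then $|\nu-\Psi|\le CK^{-1/s}$ for every system.
\item[(b)] If $\kappa_B=\infty$ for some group, then for every $K\ge2$ there are two systems that give the same data distribution in every trial, and whose values of $\nu$ differ by at least $c$. They can be chosen with no carry-over and with all post-baseline variables measured.
\end{enumerate}
\end{theorem}

Hence $\nu$ is identified as the intervals shorten if and only if $a^*$ can be balanced on every group. This is consistent with the graphical impossibility results \cite{shpitser,lee}, which concern a fixed graph. At fixed $K$ some ambiguity can remain, and part (a) shows that it vanishes as $K$ grows. The proof is in Appendix \ref{app:id}.

\subsection{Relation to $Z_k$ partition and the dismissible component conditions}
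In the two-component setting, draw a bipartite graph whose vertices are the values of $A_Y$ and the values of $A_D$. Each existing treatment $(a_Y,a_D)$ is an edge.

\begin{corollary}\label{cor:two}
Consider the two-component setting with $a^*\notin\cE$.
\begin{enumerate}
\item[(a)] Let the components be binary and $\cE=\{(0,0),(1,1)\}$. The criterion of Theorem \ref{thm:id} holds if and only if no group contains both an $A_Y$ mechanism and an $A_D$ mechanism. Then $\Psi$ is the g-formula of \cite{source}, and $\Psi=\nu$.
\item[(b)] With a single group, $\kappa$ is the length of the shortest path from $a_Y^*$ to $a_D^*$. It is finite if and only if these vertices are connected.
\item[(c)] If a mechanism that is directly affected by both components is added, the criterion fails.
\end{enumerate}
\end{corollary}

By part (a), re-randomizing the original treatment alone cannot replace the dismissible component conditions. Each enlargement in Section \ref{sec:treat} can. Both have $\kappa=3$, with weights
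\[
\delta_{(0,0)}-\delta_{(1,0)}+\delta_{(1,1)}\qquad\text{and}\qquad\delta_{(0,0)}-\delta_{(\circ,0)}+\delta_{(\circ,1)},
\]
where $\delta_a$ is a unit mass at $a$. For these designs, under local and gradual action, $Z_k$ partition is necessary and sufficient. The investigator does not need to know what the variables $Z_k$ are, or which component affects which of them. None of the isolation conditions of \cite{source} is required.

\section{Estimation of separable effects}\label{sec:est}

From now on there is a single group. Suppose that $a^*\notin\cE$ and $\kappa<\infty$. Then $\kappa>1$, because nonnegative balancing weights would be concentrated on $a^*$. The coefficients of the conditional means in $\Psi$ have absolute sum $\kappa^K$, so direct substitution is unstable. The following design avoids any such dependence on $K$.

\subsection{A design and a weighted estimator}
Let $p^+$ and $p^-$ be the positive and negative parts of $p$, each normalized to sum to one, and put
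\[
p_t=\frac{1+t}{2}\,p^++\frac{1-t}{2}\,p^-.
\]
For $t\in[-1,1]$ this is a probability distribution on $\cE$, whereas $p_\kappa=p$. Fix an integer $d\ge1$ and define
\[
t_i=\cos(i\pi/d),\qquad b_i=\prod_{i'\ne i}\frac{\kappa-t_{i'}}{t_i-t_{i'}},\qquad i=0,\dots,d.
\]
The sign of $b_i$ is $(-1)^i$. Lagrange interpolation of the constant $1$ and of the Chebyshev polynomial $T_d$ gives $\sum_ib_i=1$ and $\sum_i|b_i|=T_d(\kappa)=\cosh(d\arcosh\kappa)$.

At baseline, assign each individual to an arm $J\in\{0,\dots,d\}$ with $\Pr(J=i)=|b_i|/T_d(\kappa)$. In arm $i$, draw the treatment in each interval independently from $p_{t_i}$. With $\mathbb P_n$ denoting the sample average, let
\begin{equation}\label{eq:est}
\hat\nu=\tfrac12+T_d(\kappa)\,\mathbb P_n\big\{(-1)^J(Y-\tfrac12)\big\}.
\end{equation}
This estimator uses only the arm and the outcome, and it involves no fitted model.

\begin{theorem}\label{thm:est}
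There is a constant $C$ such that, with $\varepsilon_d=C^{d+1}/\{(d+1)!\}^{1/s}$, every system with no carry-over satisfies
\[
|E(\hat\nu)-\nu|\le CK^{-1/s}+2T_d(\kappa)\varepsilon_d,\qquad \operatorname{var}(\hat\nu)\le\frac{T_d(\kappa)^2}{4n}.
\]
With carry-over, the same bounds hold with $\varepsilon_{\lfloor d/2\rfloor}$ in place of $\varepsilon_d$.
\end{theorem}

\subsection{The minimax rate}
Let $\cR_{n,K}$ be the infimum, over all trials and all estimators $\tilde\nu$, of the supremum of $E|\tilde\nu-\nu|$ over systems with no carry-over. The trial and the estimator may depend on the state spaces and on $f$, and may use every measured covariate. If $\kappa=\infty$, Theorem \ref{thm:id}(b) gives $\cR_{n,K}\ge c$ for $K\ge2$. For finite $\kappa$, define
\[
\rho_n(\eta)=n^{-1/2}\exp\Big\{\Big(\frac s2\arcosh\kappa+\eta\Big)\frac{\log n}{\log\log n}\Big\}.
\]

\begin{theorem}\label{thm:minimax}
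Let $1<\kappa<\infty$ and $K=K_n\to\infty$. For every $\eta>0$ and all sufficiently large $n$,
\[
\rho_n(-\eta)\le\cR_{n,K}\le\rho_n(\eta)+CK^{-1/s}.
\]
The estimator \eqref{eq:est} attains the upper bound with a degree $d$ that depends only on $n$ and $s$. In the two-component setting we also have $\cR_{n,K}\ge cK^{-1/s}$, so neither term can be improved. If carry-over is allowed, the upper bound holds with $s\arcosh\kappa$ in place of $(s/2)\arcosh\kappa$.
\end{theorem}

For example, take either design of Section \ref{sec:treat}, $s=1$ and $K\ge\sqrt n$. Since $\frac12\arcosh3=\log(1+\sqrt2)$,
\[
\cR_{n,K}=n^{-\frac12+\frac{\log(1+\sqrt2)+o(1)}{\log\log n}}.
\]
Asymptotically, evaluating a treatment that cannot be given costs less than any power of $n$, but the parametric rate is unattainable. The lower bound for $s=1$ already holds for the cumulative incidence in an ordinary competing risks model with full isolation and a baseline frailty. See Appendix \ref{app:rate} for the proofs.

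\section{Falsification of $Z_k$ partition in a future trial}\label{sec:test}

An argument for separable effects is that the mechanistic reasoning behind them can be checked once the components are available \cite{source}. A four-arm trial may reject the dismissible component conditions, but this could be due to frailty alone. Re-randomization allows $Z_k$ partition to be examined separately.

\begin{proposition}\label{prop:test}
Consider the two-component setting with binary components.
\begin{enumerate}
\item[(a)] Any four numbers in $(0,1)$ are the mean outcomes under the four sustained treatments in some system, with $s=1$ and a value of $\Lambda$ that does not depend on $K$.
\item[(b)] Let one arm receive $(0,0)$ or $(1,1)$, and another arm $(0,1)$ or $(1,0)$, according to a new fair coin in each interval. In every system, the laws of the complete history $\bar Z$ in the two arms differ by at most $CK^{-1/s}$ in total variation.
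\end{enumerate}
\end{proposition}

Part (a) shows that $Z_k$ partition does not restrict the four risks in a conventional trial. It also shows that three of these risks do not determine the fourth, so re-randomization is essential for Corollary \ref{cor:two}(b).

In part (b), both arms receive each component half of the time, and they differ only in whether the components coincide. A difference in risk beyond the stated bound refutes $Z_k$ partition or the conditions of local and gradual action. Unmeasured common causes cannot explain it. For instance, an unmeasured lesion whose hazard is proportional to $a_Ya_D$ occurs only in the first arm. The comparison does not detect every violation; it misses two components that act additively on the same hazard.

\section{Example: blood pressure therapy with an unmeasured frailty}\label{sec:ex}

The following example is hypothetical and is calculated in the limit $K\to\infty$. Follow-up has length one. Let $U$ be $0$ or $1$ with equal probability. The hazard of kidney injury is $U(1+a_Y)$ and the hazard of death is $U(1-a_D)$. The risk of kidney injury is $0.432$ under intensive therapy and $\nu=(1-e^{-1})/2=0.316$ under $a^*=(0,1)$. The g-formula from a two-arm trial gives $1-\{(1+e^{-2})/2\}^{1/2}=0.247$. It overstates the benefit of removing $A_Y$ by about 60\%.

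Now use enlargement (i). Under $p_t$ the two hazards average to $U(1+x)$ and $Ux$, where $x=(3-t)/4$. The risk is
\[
\frac{1+x}{2(1+2x)}\big\{1-e^{-(1+2x)}\big\}.
\]
For $d=1,2,3$, the expectation of $\hat\nu$ is $0.332$, $0.326$ and $0.320$. The corresponding factors $T_d(3)$ in the bound on the standard error are $3$, $17$ and $99$. Here a low degree removes most of the bias, and a high degree would require a very large trial.

\section{Discussion}\label{sec:disc}

We have characterized when the effect of a modified treatment can be learned from trials of existing treatments, and how accurately. Knowledge of where a treatment acts, combined with repeated randomization, can replace the measurement of common causes. The same criterion applies to any number of components and to combinations that have never been given.

The main limitation is the requirement of local and gradual action. It excludes surgery and drugs that accumulate over much of the follow-up. A variable that responds fully within one interval must be absorbed into the kernels, and $Z_k$ partition must hold after this is done. The bounds also deteriorate quickly with $\Lambda$, and realistic sample sizes support only small $d$. The designs require new trials. They do not repair the analysis of a completed two-arm trial, as Corollary \ref{cor:two}(a) makes precise.

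Three questions are left open. Our converse allows arbitrary dependence within a group, and sparser graphs may identify more. With carry-over we have determined the constant in the exponent only within a factor of two. With several groups we have proved identification but not a rate.

\begin{thebibliography}{99}
\bibitem{stensrud2022} M.~J. Stensrud, J.~G. Young, V. Didelez, J.~M. Robins and M.~A. Hern\'an. Separable effects for causal inference in the presence of competing events. \emph{J. Amer. Statist. Assoc.}, 117:175--183, 2022.
\bibitem{rr} J.~M. Robins and T.~S. Richardson. Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}, pages 103--158. Oxford University Press, 2010.
\bibitem{didelez} V. Didelez. Defining causal mediation with a longitudinal mediator and a survival outcome. \emph{Lifetime Data Anal.}, 25:593--610, 2019.
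\bibitem{rrs} J.~M. Robins, T.~S. Richardson and I. Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019, 2020.
\bibitem{source} M.~J. Stensrud, M.~A. Hern\'an, E.~J. Tchetgen Tchetgen, J.~M. Robins, V. Didelez and J.~G. Young. Generalized interpretation and identification of separable effects in competing event settings. arXiv:2004.14824, 2020. Revised version in \emph{Lifetime Data Anal.}, 27:588--631, 2021.
\bibitem{park} C. Park, M.~J. Stensrud and E.~J. Tchetgen Tchetgen. Proximal causal inference for conditional separable effects. arXiv:2402.11020, 2024.
\bibitem{piccininni} M. Piccininni and M.~J. Stensrud. Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837, 2026.
\bibitem{rg} J.~M. Robins and S. Greenland. Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3:143--155, 1992.
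\bibitem{imai} K. Imai, D. Tingley and T. Yamamoto. Experimental designs for identifying causal mechanisms. \emph{J. Roy. Statist. Soc. Ser. A}, 176:5--51, 2013.
\bibitem{shpitser} I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science}, 37:1011--1035, 2013.
\bibitem{lee} S. Lee, J.~D. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In \emph{Uncertainty in Artificial Intelligence}, 2019.
\bibitem{bravo} G. Bravo-Hermsdorff, D.~S. Watson, J. Yu, J. Zeitler and R. Silva. Intervention generalization: a view from factor graph models. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{trotter} H.~F. Trotter. On the product of semi-groups of operators. \emph{Proc. Amer. Math. Soc.}, 10:545--551, 1959.
\bibitem{temme} K. Temme, S. Bravyi and J.~M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Phys. Rev. Lett.}, 119:180509, 2017.
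\bibitem{cortez} M. Cortez, M. Eichhorn and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{tian} J. Tian and J. Pearl. A general identification condition for causal effects. In \emph{Proceedings of AAAI}, pages 567--573, 2002.
\bibitem{hoel} P.~G. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. \emph{Ann. Math. Statist.}, 35:1553--1560, 1964.
\bibitem{wu} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883, 2019.
\end{thebibliography}

\appendix

\section{Signed randomization}\label{app:signed}

For a real function $p$ on $\cA$ that sums to one, define
\[
P^p=\sum_{\bar a\in\cA^K}\Big\{\prod_{k=1}^Kp(a_k)\Big\}P^{\bar a},\qquad F(p)=\int Y\,dP^p.
\]
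If $p\ge0$, then $P^p$ is the law of the history when treatments are drawn independently from $p$. In general it is a signed measure. The $j$th \emph{margin} of $p$ is the function $x\mapsto\sum_{a:a(j)=x}p(a)$. In this appendix, constants may also depend on an upper bound for $\sum_a|p(a)|$.

\begin{lemma}\label{lem:main}
Assume local action and gradual action of order $s$.
\begin{enumerate}
\item[(a)] Let $p_t$ be affine in $t$ and sum to one, with $t$ in a bounded interval. For every $d\ge0$ there is a polynomial $G$ such that $|F(p_t)-G(t)|\le C^{d+1}/\{(d+1)!\}^{1/s}$ on that interval. Its degree is at most $d$ without carry-over, and at most $2d$ in general.
\item[(b)] If $p$ and $p'$ have the same margins, the total variation norm of $P^p-P^{p'}$ is at most $CK^{-1/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A reference law.} At each step and history, let $\bar q$ be the average of the kernels \eqref{eq:local} over the $N=|\cA_j|^2$ pairs of levels. Let $\bar P$ be the law generated by the baseline law and the kernels $\bar q$. Expectations in this proof are under $\bar P$, and $\|\cdot\|$ is the norm of $L^s(\bar P)$. Put $\epsilon=K^{-1/s}$. Martingale differences $X_i$ satisfy
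\begin{equation}\label{eq:mart}
\Big\|\sum_iX_i\Big\|^s\le\sum_i\|X_i\|^s,
\end{equation}
by the triangle inequality for $s=1$ and by orthogonality for $s=2$.

Write $1+\xi_{k,j}(x',x)$ for the density, with respect to $\bar q$, of the kernel with levels $(x',x)$. Given the past, $\xi_{k,j}$ has mean zero and $s$th absolute moment at most $C/K$. For $s=1$ this follows directly from \eqref{eq:gradual}. For $s=2$, two of the $N$ kernels satisfy
\[
(q-q')^2\le2(q+q')(\sqrt q-\sqrt{q'})^2\le2N\bar q\,(\sqrt q-\sqrt{q'})^2.
\]
Averaging over $q'$ and using Jensen's inequality gives $\int(q-\bar q)^2/\bar q\le2N\Lambda/K$.

Let $R_k(a',a)=\prod_j\{1+\xi_{k,j}(a'(j),a(j))\}$. Then $dP^{\bar a}/d\bar P=\prod_kR_k(a_{k-1},a_k)$, where $a_0$ is a dummy argument. Expand
\[
R_k-1=\sum_j\xi_{k,j}+\zeta_k,
\]
where $\zeta_k$ collects the products of two or more factors. By successive conditioning, a product of $r$ distinct factors has conditional $s$th absolute moment at most $(C/K)^r$. Therefore, given the history through interval $k-1$, the variable $R_k-1$ has mean zero and $L^s$ norm at most $C\epsilon$, and $\zeta_k$ has $L^s$ norm at most $C\epsilon^2$.

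Set $V_0(a)=1$ and define
\[
V_k(a)=\sum_{a'}p(a')V_{k-1}(a')R_k(a',a),\qquad W_k=\sum_ap(a)V_k(a).
\]
Then $W_K=dP^p/d\bar P$. The variables $e_k(a)=\sum_{a'}p(a')V_{k-1}(a')\{R_k(a',a)-1\}$ are martingale differences, and
\begin{equation}\label{eq:rec}
V_k(a)=W_{k-1}+e_k(a),\qquad W_k=W_{k-1}+\sum_ap(a)e_k(a).
\end{equation}

\emph{Part (a).} Write each $R_i$ as $1+(R_i-1)$ and expand. Let a superscript $(r)$ denote the sum of the terms with exactly $r$ factors $R_i-1$. Then $V_k^{(0)}=1$, and for $r,k\ge1$,
\begin{align*}
V_k^{(r)}(a)&=\sum_{i<k}\sum_bp(b)e_i^{(r)}(b)+e_k^{(r)}(a),\\
e_i^{(r)}(a)&=\sum_{a'}p(a')V_{i-1}^{(r-1)}(a')\{R_i(a',a)-1\}.
\end{align*}
Let $y_{k,r}=\max_a\|V_k^{(r)}(a)\|^s$. By \eqref{eq:mart}, $y_{k,r}\le(C/K)\sum_{i=0}^{k-1}y_{i,r-1}$. Induction on $r$ gives
\begin{equation}\label{eq:chaos}
y_{k,r}\le(C/K)^r\binom kr\le C^r/r!.
\end{equation}
A product of $r$ factors $R_i-1$ involves at most $r$ of the $a_k$ without carry-over, and at most $2r$ in general. Summation over each remaining $a_k$ gives a factor one. Hence $W_K^{(r)}$, evaluated at $p_t$, is a polynomial in $t$ of degree at most $r$ or $2r$, respectively. Take $G(t)=\sum_{r\le d}E\{YW_K^{(r)}\}$. Its error is at most $C\sum_{r>d}(C^r/r!)^{1/s}$. The claim follows from $r!\ge(d+1)!\,(r-d-1)!$.

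\emph{Part (b).} Summing the norms bounded in \eqref{eq:chaos} gives $\|V_k(a)\|\le C$. Thus $\|W_k\|\le C$ and $\|e_k(a)\|\le C\epsilon$, and \eqref{eq:rec} gives $\|V_k(a)-W_k\|\le C\epsilon$. In the increment
\[
W_k-W_{k-1}=\sum_{a',a}p(a')p(a)V_{k-1}(a')\{R_k(a',a)-1\},
\]
replace $V_{k-1}(a')$ by $W_{k-1}$, and then drop $\zeta_k$. Each change has norm at most $C\epsilon^2$. Therefore $\|W_k-W_{k-1}-W_{k-1}\Xi_k\|\le C\epsilon^2$, where
\[
\Xi_k=\sum_j\sum_{a',a}p(a')p(a)\,\xi_{k,j}(a'(j),a(j)).
\]
The variable $\Xi_k$ depends on $p$ only through its margins, and its conditional $L^s$ norm is at most $C\epsilon$.

Let $\Delta_k$ be the difference of the martingales $W_k$ for $p$ and $p'$. Then $\Delta_0=0$ and $\|\Delta_k-\Delta_{k-1}\|\le C\epsilon\|\Delta_{k-1}\|+C\epsilon^2$. By \eqref{eq:mart},
\[
\|\Delta_k\|^s\le\frac CK\sum_{i<k}\|\Delta_i\|^s+\frac CK.
\]
The discrete Gronwall inequality gives $\|\Delta_K\|^s\le C/K$. The total variation norm is $E|\Delta_K|\le\|\Delta_K\|$.
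\end{proof}

\section{Proofs of the identification results}\label{app:id}

Call a function $v$ on $\cA$ \emph{additive on $B$} if $v(a)=\sum_{j\in B}v_j(a(j))$. Condition \eqref{eq:balance} says that $\sum_ap(a)v(a)=v(a^*)$ for all such $v$. Linear programming duality gives
\begin{equation}\label{eq:dual}
\kappa_B=\sup\{v(a^*):v\text{ is additive on }B,\ |v|\le1\text{ on }\cE\},
\end{equation}
and a finite supremum is attained. If $\kappa_B=\infty$, the linear system \eqref{eq:balance} has no solution, so some additive $v$ vanishes on $\cE$ and has $v(a^*)=1$.

Given a nonzero additive $v$, we define a \emph{frailty system}. Let $\bar v=\max_{j,x}|v_j(x)|$, $\beta=\Lambda/(4\bar v)$ and $\lambda=2\beta\bar v$. The unmeasured baseline variables are $U_1,\dots,U_K\in[-\beta,\beta]$. If no event has yet occurred, a measured event occurs at step $(k,j)$, $j\in B$, with probability
\begin{equation}\label{eq:frailty}
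1-\exp\big[-\{\lambda+U_kv_j(a_k(j))\}/K\big].
\end{equation}
Nothing happens after the first event, and the mechanisms outside $B$ are constant. The outcome indicates that no event occurred. The rate in braces lies in $[\Lambda/4,3\Lambda/4]$. Hence positivity holds, and \eqref{eq:gradual} holds for $s=1$ and therefore for $s=2$.

\begin{proof}[Proof of Theorem \ref{thm:id}]
(a) With a single group, $\Psi=F(p)$ and $\nu=F(\delta_{a^*})$, so Lemma \ref{lem:main}(b) applies.

With several groups, fix $\bar a\in\cA^K$ and a measured history up to some step. By condition 3, the unmeasured variables can be integrated out separately in each group. The probability of the history is thus $\Pr(L_0=l_0)\prod_BQ_B$, where $Q_B$ depends on $\bar a$ only through the levels in $B$. Extending the history by a step in $B$ changes only $Q_B$. The conditional probability at that step is a ratio of consecutive values of $Q_B$, so it too depends only on the levels in $B$.

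Now let each group follow its own sequence from $\cE^K$. By positivity and induction over the steps, the resulting law has the common support of condition 4, and each of its conditional probabilities equals the one observed under that group's sequence. Let $\tilde p$ be the product, over groups, of the images of $p_B$ under projection onto the coordinates in $B$. Expanding the product over $B$ in \eqref{eq:psi} shows that $\Psi=F(\tilde p)$. By \eqref{eq:balance}, $\tilde p$ has the margins of $\delta_{a^*}$. Lemma \ref{lem:main}(b) gives the result.

(b) Take $v$ additive on $B$, with $v=0$ on $\cE$ and $v(a^*)=1$. Consider two frailty systems in which each $U_k$ is uniform on $\{-\beta,\beta\}$. In the first, all $U_k$ are equal. In the second, they are independent.

Under an existing treatment, the probability of passing an interval without an event is $e^{-|B|\lambda/K}$, whatever the value of $U_k$. The probability of a first event at step $(k,j)$ therefore depends only on the marginal law of $U_k$. So the two systems give the same measured law under every sequence in $\cE^K$, and hence in every trial.

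Under $a^*$, the probabilities of no event are $e^{-|B|\lambda}\cosh\beta$ and $e^{-|B|\lambda}\cosh^K(\beta/K)$. The second decreases in $K$, since $\log\cosh$ is convex and vanishes at zero. For $K\ge2$ the difference is at least $e^{-|B|\lambda}\sinh^2(\beta/2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
On a group containing mechanisms of both kinds, the additive functions are $v(a_Y,a_D)=\varphi(a_Y)-\varphi(a_D)$, where $\varphi$ is a function on the vertices of the bipartite graph. The constraint in \eqref{eq:dual} says that $\varphi$ changes by at most one along each edge. The supremum is therefore the graph distance from $a_Y^*$ to $a_D^*$. This proves (b).

In (a) that distance is infinite, so the criterion fails if any group is mixed. Otherwise each $p_B$ is a unit mass at $(a_Y^*,a_Y^*)$ or at $(a_D^*,a_D^*)$. Then \eqref{eq:psi} takes the conditional probabilities of the $A_Y$ mechanisms from arm $a_Y^*$ and the others from arm $a_D^*$, which is the g-formula of \cite{source}. Moreover $\tilde p=\delta_{a^*}$, so $\Psi=\nu$.

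In (c), no existing treatment has the level of $a^*$ at the added mechanism, so \eqref{eq:balance} has no solution.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Here and in Appendix \ref{app:rate}, we may append a measured binary outcome to the last step, drawn from a kernel that depends on the history but not on treatment. This leaves the integral in \eqref{eq:gradual} unchanged.

(a) For each component, let an unmeasured event occur independently in each interval, with probability $1-e^{-\beta/K}$ if the component equals 1 and probability zero otherwise. Then \eqref{eq:gradual} holds with $\Lambda=2\beta$. Let $N_Y$ and $N_D$ indicate that these events ever occurred, and let the outcome have conditional mean $g(N_Y,N_D)$. The four risks are a linear function of the four values of $g$, and this function tends to the identity as $\beta\to\infty$. Any point of $(0,1)^4$ is therefore attained, for large $\beta$, by some $g$ with values in $(0,1)$.

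(b) The two randomization distributions have the same margins. Apply Lemma \ref{lem:main}(b).
\end{proof}

\section{Proofs of the estimation results}\label{app:rate}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The summands in \eqref{eq:est} are independent and, after multiplication by $T_d(\kappa)$, bounded by $T_d(\kappa)/2$. This gives the variance bound. Since $\sum_ib_i=1$, we have $E(\hat\nu)=\sum_ib_iF(p_{t_i})$.

Without carry-over, Lemma \ref{lem:main}(a) gives a polynomial $G$ of degree at most $d$ that is within $\varepsilon_d$ of $F(p_t)$ on $[-1,\kappa]$. As $\sum_ib_iG(t_i)=G(\kappa)$,
\[
|E(\hat\nu)-F(p_\kappa)|\le\{T_d(\kappa)+1\}\varepsilon_d.
\]
By Lemma \ref{lem:main}(b), $|F(p_\kappa)-\nu|\le CK^{-1/s}$. With carry-over, use Lemma \ref{lem:main}(a) with $\lfloor d/2\rfloor$.
\end{proof}

\begin{lemma}\label{lem:lecam}
Consider two systems with the same state spaces and outcome function, and with estimands $\nu_0$ and $\nu_1$. Suppose that
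\[
|P_1^{\bar a}(\bar L=\bar l)-P_0^{\bar a}(\bar L=\bar l)|\le\frac{1}{2\sqrt n}\,P_0^{\bar a}(\bar L=\bar l)
\]
for all $\bar a\in\cE^K$ and all $\bar l$. Then every trial and estimator has expected absolute error at least $|\nu_1-\nu_0|/4$ under one of the two systems.
\end{lemma}

\begin{proof}
The assignment probabilities cancel in the likelihood ratio of the trial data. That ratio is therefore $\prod_{i=1}^n(1+X_i)$, where $1+X_i$ is the ratio of the two probabilities above at the treatments and history of individual $i$. The variable $1+X_i$ is itself the likelihood ratio for the trial in which only individual $i$ comes from system 1. Hence $E_0(X_i)=0$.

Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence is at most $\sum_iE_0(X_i^2)\le1/4$. By Pinsker's inequality, the two data distributions have a common part of mass at least $1/2$. On that part the two absolute errors sum to at least $|\nu_1-\nu_0|$.
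\end{proof}

We use three standard properties of $T_d$. On $[-1,1]$, $|T_d|\le1$ and $|T_d'|\le d^2$. Its coefficients have absolute sum at most $3^d$. If $x_d\to\kappa>1$, then $T_d(x_d)=\exp[d\{\arcosh\kappa+o(1)\}]$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $\ell=\log\log n$.

\emph{Upper bound.} Take $d=\lceil(s/2)(1+\ell^{-1/2})\log n/\ell\rceil$. By Stirling's formula,
\[
\log(1/\varepsilon_d)=\tfrac12(1+\ell^{-1/2})\{1+O(\ell^{-1}\log\ell)\}\log n.
\]
Thus $\varepsilon_d\le n^{-1/2}$ for large $n$. Theorem \ref{thm:est} bounds the error by $CK^{-1/s}+3n^{-1/2}e^{d\arcosh\kappa}$, as required. With carry-over, double $d$.

For the lower bounds in $n$, use \eqref{eq:dual} to choose an additive $v$ with $|v|\le1$ on $\cE$ and $v(a^*)=\kappa$. Fix $\alpha\in(0,1)$ and now let $d=\lfloor\alpha(s/2)\log n/\ell\rfloor$. For every fixed $C$,
\begin{equation}\label{eq:size}
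(Cd^{1/s})^d=n^{\alpha/2+o(1)}.
\end{equation}
We construct two systems that satisfy Lemma \ref{lem:lecam} and have
\begin{equation}\label{eq:gap}
|\nu_1-\nu_0|=n^{-1/2}\exp[d\{\arcosh\kappa+o(1)\}].
\end{equation}
Taking $\alpha$ close to one then gives $\cR_{n,K}\ge\rho_n(-\eta)$.

\emph{Lower bound for $s=1$.} Use the frailty system \eqref{eq:frailty} with $U_1=\dots=U_K=U\in[0,\beta]$, and let $M(z)=E(e^{-Uz})$. Fix $\bar a\in\cE^K$ and number the steps $i=1,\dots,mK$. Let $z_i$ be $K^{-1}$ times the sum of $v_j(a_k(j))$ over the first $i$ steps. Then $|z_i-z_{i-1}|\le\bar v/K$ and $|z_i|\le r$, where $r=1+m\bar v/K$. The probability of a first event at step $i$ is
\begin{equation}\label{eq:first}
e^{-\lambda(i-1)/K}\{M(z_{i-1})-e^{-\lambda/K}M(z_i)\}.
\end{equation}
It is at least $c/K$, because the rates lie in $[\Lambda/4,3\Lambda/4]$. The probability of no event is $e^{-m\lambda}M(z_{mK})\ge c$. The estimand is $e^{-m\lambda}M(\kappa)$.

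Define
\[
\phi(z)=\frac{\cosh(\beta r/d)-e^{-\beta z/d}}{\sinh(\beta r/d)},\qquad\Phi(z)=T_d\{\phi(z)\}-T_d\{\phi(0)\}.
\]
The function $\phi$ maps $[-r,r]$ onto $[-1,1]$ and has derivative at most $C$ there. So $|\Phi|\le2$ and $|\Phi'|\le Cd^2$ on $[-r,r]$. Also $\phi(\kappa)\to\kappa$, since $d\to\infty$ and $r\to1$. Expanding in powers of $e^{-\beta z/d}$ gives
\[
\Phi(z)=\sum_{h=0}^d\sigma_he^{-(\beta h/d)z},\qquad\sum_h\sigma_h=\Phi(0)=0,\qquad\sum_h|\sigma_h|\le(Cd)^d.
\]
In system 0, let $U$ be uniform on $\{\beta h/d:h=0,\dots,d\}$. In system 1, add $\gamma\sigma_h$ to these probabilities, where $\gamma=c_0d^{-2}n^{-1/2}$. By \eqref{eq:size} this is a probability distribution for large $n$.

The two functions $M$ differ by $\gamma\Phi$. Hence \eqref{eq:first} changes by at most $C\gamma d^2/K$, and the probability of no event changes by at most $2\gamma$. Lemma \ref{lem:lecam} applies if the constant $c_0$ is small. The estimands differ by $e^{-m\lambda}\gamma\Phi(\kappa)$, which gives \eqref{eq:gap}.

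\emph{Lower bound for $s=2$.} Let the unmeasured variables $U_{k,j}$ be independent and normal, with means $\beta v_j(a_k(j))/K$ and variance $1/(mK)$. The left side of \eqref{eq:gradual} is at most the Kullback--Leibler divergence, which is at most $2m\beta^2\bar v^2/K$. Choose $\beta>0$ so that this equals $\Lambda/K$. The sum $S=\sum_{k,j}U_{k,j}$ is $N(\beta z,1)$, where $z=K^{-1}\sum_kv(a_k)$. We have $|z|\le1$ for existing treatments and $z=\kappa$ under $a^*$.

With $\mathrm i=\sqrt{-1}$, write
\[
\Phi(z)=T_d\Big\{\frac{\sin(z/\sqrt d)}{\sin(1/\sqrt d)}\Big\}=\sum_{h=-d}^d\sigma_he^{\mathrm ihz/\sqrt d},\qquad\sum_h|\sigma_h|\le(C\sqrt d)^d.
\]
Then $|\Phi|\le1$ on $[-1,1]$. Put
\[
g(x)=\sum_{h=-d}^d\sigma_h\exp\Big(\frac{\mathrm ihx}{\beta\sqrt d}+\frac{h^2}{2\beta^2d}\Big).
\]
This function is real, because $\sigma_{-h}$ is the conjugate of $\sigma_h$. It satisfies $|g|\le(C\sqrt d)^d$, and the normal characteristic function gives $E\{g(S)\}=\Phi(z)$.

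The only measured variable is a binary outcome at the last step. Its conditional mean is $1/2$ in system 0 and $1/2+\gamma g(S)$ in system 1, where $\gamma=n^{-1/2}/4$. By \eqref{eq:size} this lies in $(0,1)$ for large $n$. Under existing treatments the two risks differ by at most $\gamma$, so Lemma \ref{lem:lecam} applies. The estimands differ by $\gamma\Phi(\kappa)$, which gives \eqref{eq:gap}.

\emph{Lower bound in $K$.} In the two-component setting, choose one mechanism for each component and let its variables be unmeasured and independent over steps. Call a mechanism \emph{on} if it has the level of $a^*$. Under an existing treatment, at least one of the two is off. Fix a small $\beta>0$.

For $s=1$, let each mechanism produce an event with probability $\beta/K$ when on and probability zero when off. In system 1, the outcome indicates that both produced an event in the same interval. In system 0, it is zero. The two systems agree in every trial, and their estimands differ by $1-(1-\beta^2/K^2)^K\sim\beta^2/K$.

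For $s=2$, let each mechanism produce a sign with mean $\beta K^{-1/2}$ when on and mean zero when off. Let $X_k$ be the product of the two signs in interval $k$. Give the binary outcome conditional mean $1/2$ in system 0 and $\frac12+\frac14\sin(K^{-1/2}\sum_kX_k)$ in system 1. Under existing treatments the $X_k$ are independent fair signs, so the systems agree in every trial. Under $a^*$ the estimands differ by
\[
\tfrac14\operatorname{Im}\big\{\cos(K^{-1/2})+\mathrm i\,\beta^2K^{-1}\sin(K^{-1/2})\big\}^K\sim\tfrac14e^{-1/2}\beta^2K^{-1/2}.
\]
In both cases \eqref{eq:gradual} holds for small $\beta$, and Lemma \ref{lem:lecam} gives $\cR_{n,K}\ge cK^{-1/s}$.
\end{proof}

Finally, we justify the statement after Theorem \ref{thm:minimax} about cumulative incidences. In the two-component setting, build the frailty systems on the mechanisms $D$ and $Y$ alone. They are then competing risks models with full isolation. The two cumulative incidences sum to one minus the probability of no event, so one of them differs between the systems by at least half of the gap. If it is the incidence of $D$, let $Y$ occur with certainty at its last step in all individuals who are still event-free. The incidence of $Y$ is then one minus that of $D$, and the new data are a function of the old. Thus Theorem \ref{thm:id}(b) and the lower bound in $n$ for $s=1$ hold for the cumulative incidence of the event of interest.

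\end{document}
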